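# Tight MIP formulations for rolling-window bounds on up time: from linear to exponential size

Claude

*Autonomous unpublished manuscript*

**Abstract** A maximum up time requires one off-period in every window of $m$ consecutive periods. Queyranne and Wolsey showed that, over $n$ periods, this constraint has a tight formulation with $O(n)$ inequalities in the state and start-up variables. We study how far their result extends when every window must contain $r$ off-periods. In the state variables alone the convex hull still has $O(n)$ facets. With start-up variables we prove nearly matching bounds on the size of a smallest tight extended formulation, in the worst case over $m$. For fixed $r\ge3$ the size is at least $n^{r-1-o(1)}$ and at most $O(n^{r-1}\log n)$. For all $r\le n/2$ it is $(2n/d^2)^{\Theta(d)}$ with $d=\min\{r,n/r\}$, which reaches $2^{\Theta(\sqrt n)}$. When $m$ and $r$ are part of the input, optimization with period-dependent running costs and a constant start-up cost is strongly NP-hard.

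**Keywords** Unit commitment · Rolling windows · Start-up variables · Tight MIP formulations · Extension complexity

## 1 Introduction

A limit on the use of a machine or an employee often refers to a rolling window, as in "two days off in any seven". Models with such limits usually also charge for start-ups. Since the single machine set is repeated many times in a larger mixed integer program, one would like a small formulation of it that is *tight*, in the sense that its linear relaxation projects onto the convex hull of the set.

We begin with related work. For minimum up and down times, the convex hull was found by Lee et al. [10] in the state variables, and by Malkin [12] and Rajan and Takriti [15] in the state and start-up variables. Queyranne and Wolsey [14] added maximum up and down times, keeping $O(n)$ inequalities in the latter space. They also noted that bounds on the number of start-ups in arbitrary intervals preserve integrality. Kalinowski et al. [8] study cyclic horizons.

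Bounds on the number of on-periods in each window are known in constraint programming as the Sequence constraint [2]. On their own they give a consecutive ones matrix and hence a flow problem, see Maher et al. [11]. General sliding constraints [3] and certain extensions of run-length constraints [6] are NP-hard. We know of no earlier superlinear lower bound on formulations that combine one time-invariant window bound with start-ups.

In the state variables, the maximum up time inequality (57) of [14] reads $\sum_{u=t+1}^{t+m}y_u\le m-1$. The only change we make is to replace its right-hand side by $m-r$.

Section 2 defines the problem and gives a path formulation of size $O(n^r)$. In Sect. 3 we show that for each fixed $r\ge3$ the best possible exponent is exactly $r-1$. Thus linear size is lost already at $r=3$. In Sect. 4 we let $r$ grow, determine the logarithm of the optimal size up to a constant factor, and prove NP-hardness. Section 5 treats minimum up and down times and the case $r=2$, which remains open. The results reverse a familiar pattern: start-up variables reduce the description of minimum up times from exponential to linear size, whereas for window bounds they raise it from linear size to $2^{\Theta(\sqrt n)}$.

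Four constructions are used. The lower bounds come from a relay, in which one spare off-period carries messages between the other $r-1$, and from a grid of crossing wires. They start from hard polytopes due to Kwan et al. [9] and to Fiorini et al. [4]. The upper bounds come from two dynamic programs that generate a schedule out of chronological order.

**Notation**

- $[a,b]$ is the set of integers from $a$ to $b$, and $x(S)=\sum_{t\in S}x_t$.
- For a finite set $X$ of points, $\operatorname{xc}(X)$ is the least number of inequalities in a linear system that projects onto $\operatorname{conv}(X)$. Additional variables and equations are not counted.

## 2 Problem definition and an initial formulation

### 2.1 The problem with window bounds

Let $1\le r<m\le n$. The binary variable $y_t$ equals 1 if the machine is on in period $t$, and $z_t=y_t(1-y_{t-1})$ indicates a start-up. We take $y_0=0$ and write $x_t=1-y_t$. Let $W(n,m,r)$ be the set of such vectors $(\mathbf y,\mathbf z)$ with

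$$x([t+1,t+m])\ge r\qquad t\in[0,n-m].\tag{1}$$

By the consecutive ones property, (1) and $\mathbf 0\le\mathbf y\le\mathbf 1$ describe the convex hull in the $\mathbf y$-space. Our subject is

$$\Phi(n,r)=\max_{r<m\le n}\operatorname{xc}(W(n,m,r)).$$

As $\mathbf y=\mathbf 0$ and all unit vectors are feasible, $\Phi(n,r)\ge n+1$. By [14, Theorem 2], $\Phi(n,1)=O(n)$.

**Observation 1** *Adding off-periods before or after a feasible schedule keeps it feasible. Hence $W(n,m,r)$ is a projection of $W(n+1,m,r)$, and $\operatorname{xc}(W(n,m,r))$ is nondecreasing in $n$.*

### 2.2 Faces and two known lower bounds

A *face* of a finite set $X$ is the set of points of $X$ at which some affine function, nonnegative on $X$, vanishes. A face of a face is a face. Passing to a face or to an affine image does not increase xc.

**Observation 2** *The product $x_{t-1}x_t=x_{t-1}-z_t$ is affine on $W(n,m,r)$. Hence each of the conditions $x_t=0$, $x_t=1$, $x_{t-1}\ge x_t$ and $x_{t-1}=x_t$ defines a face.*

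We use two published bounds.

**(A)** The set $\mathrm{COR}(L)=\{\mathbf a\mathbf a^T:\mathbf a\in\{0,1\}^L\}$ has $\operatorname{xc}\ge1.5^L$. This is the bound of Kaibel and Weltge [7], which sharpens [4].

**(B)** Let $\mathrm{MON}(L)$ contain, for each $\mathbf a\in\{0,1\}^L$, the vector of all multilinear monomials in $\mathbf a$ of degree at most $2\sqrt L+2$. Then $\operatorname{xc}(\mathrm{MON}(L))\ge2^{L-O(\sqrt L\log L)}$.

For (B), consider the matrix with entries $\prod_j(\mathbf u\cdot\mathbf a-j)^2$, where $\mathbf u,\mathbf a\in\{0,1\}^L$ and $j$ runs over the multiples of $\lceil\sqrt L\rceil$ in $[0,L]$. Kwan et al. [9, proof of Theorem 3.1], using a theorem of Sgall [16], show that its nonnegative rank is at least $2^{L-O(\sqrt L\log L)}$. Each row is a nonnegative affine function on $\mathrm{MON}(L)$, so (B) follows from Yannakakis' theorem [17].

### 2.3 A path formulation

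Suppose that every arc of an acyclic digraph has an *output* vector, and that $X$ is the set of total outputs of the source–sink paths. Then the unit flow polytope projects onto $\operatorname{conv}(X)$, so $\operatorname{xc}(X)$ is at most the number of arcs, see [13].

Let $r\ge2$, and declare all periods outside $[1,n]$ to be off. List the off-periods in $[1-r,n+r]$ as $p_{1-r}<p_{2-r}<\cdots$. Then (1) is equivalent to

$$p_i\le p_{i-r}+m\qquad i\ge1.\tag{2}$$

Define a digraph $\mathcal D$ whose nodes, the *states*, are sets of integer *pointers* $d_1<\dots<d_r$ with $d_r-d_1<m$. The smallest pointer is *active*, and it can make two moves.

- A *step* replaces $d_1$ by $d_1-1$, provided that the result is a state. It has no output.
- A *jump* replaces $d_1$ by $d_1+m$. With $t=d_1$, it outputs $x_t=1$, and also $x_{t-1}x_t=1$ if $t-1=d_r-m$.

Outputs with $t>n$ are discarded. The source is $[m-r+1,m]$ and the sink is $[n+m+1,n+m+r]$.

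**Proposition 1** *For $r\ge2$, the total outputs of the source–sink paths of $\mathcal D$ are the vectors $(x_t,x_{t-1}x_t)_{t\in[1,n]}$ of the feasible schedules. Thus $\operatorname{xc}(W(n,m,r))=O\big(n\binom{m-1}{r-1}\big)$.*

*Proof* A jump raises $d_r$, while a step keeps $d_r$ and lowers $d_1$, so $\mathcal D$ is acyclic. Let $p_i$ be the pointer from which the $i$th jump is made. Just after this jump the state is $\{p_{i-r+1}+m,\dots,p_i+m\}$. The possible values of $p_{i+1}$ are therefore exactly those with $p_i<p_{i+1}\le p_{i+1-r}+m$, as in (2). The product is output exactly when $p_{i+1}=p_i+1$.

The sink can be entered only by a jump, and it is reached when the last $r$ jumps were made from $n+1,\dots,n+r$. All pointers on such a path lie in $[1,n+2m]$. The size bound follows from Observation 2. □

## 3 A fixed number of off-periods per window

In this section $r$ is fixed, and constants may depend on it.

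**Theorem 1** *For every fixed $r\ge3$,*
$$n^{r-1-o(1)}\le\Phi(n,r)\le O(n^{r-1}\log n).$$
*Moreover $\Phi(n,2)=O(n^{3/2}\sqrt{\log n})$.*

### 3.1 The lower bound

Put $D=r-1\ge2$. Consider a horizon of $V>D$ *blocks*, each consisting of $\Lambda$ *slots* of two periods, and let $m=2D\Lambda$. The slots of a block are numbered from 0.

A block is *plain*, with *position* $\lambda$ and *weight* $\omega\in\{1,2\}$, if its off-periods are exactly the first $\omega$ periods of slot $\lambda$. It is *heavy* if $\omega=2$.

**Lemma 1** *Suppose that all blocks are plain, that the first heavy block is $D-1$ and the last is $V$, and that successive heavy blocks are $D-1$ or $D$ apart. Then (1) holds if and only if the positions satisfy $\lambda_{v+D}\le\lambda_v$ for all $v\in[1,V-D]$.*

*Proof* Every window consists of a final part of some block $v$, the next $D-1$ blocks, and the complementary initial part of block $v+D$. Either exactly one of the $D-1$ middle blocks is heavy, or none is and both $v$ and $v+D$ are heavy. The middle blocks contain $r-1$ off-periods in the first case and $r-2$ in the second.

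If $\lambda_{v+D}>\lambda_v$, the window starting just after slot $\lambda_v$ of block $v$ contains no further off-period, and so violates (1). If $\lambda_{v+D}\le\lambda_v$, every such window contains the first off-period of at least one of the blocks $v$ and $v+D$. When both are heavy, it also contains the second off-period of at least one of them. □

We now regard the residue classes of blocks modulo $D$ as $D$ parties. A party stores its input in the position of its blocks. The spare off-period is handed from party to party, and the timing of each handover transmits one bit.

**Proposition 2** *Let $\psi_1,\dots,\psi_G:[0,Q-1]\times\{0,1\}\to\{0,1\}$ be arbitrary functions. For inputs $a_0,\dots,a_{D-1}\in[0,Q-1]$ define*
$$b_0=0,\qquad b_g=\psi_g(a_{g\bmod D},b_{g-1})\quad g\in[1,G].\tag{3}$$
*The set of all resulting vectors $(b_1,\dots,b_G)$ is an affine image of a face of $W(n,m,r)$ for some $m\le n=O(QG^2)$.*

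*Proof* Let $R=2G+2$ and $\Lambda=QR$. Put
$$e_g=(2D-1)g+D-1,\qquad f_g=e_g+D-1,\qquad V=e_{G+1}.$$
Between $e_g$ and $e_{g+1}$ there are, in order, $D-2$ blocks, the pair $f_g,f_g+1$, and another $D-2$ blocks. Block $v$ belongs to party $(-v-1)\bmod D$. For $g\ge1$ we have $f_g+1=f_{g-1}+2D$, and the blocks $f_{g-1}$ and $f_g+1$ belong to party $g\bmod D$.

By Observation 2 we may *close* a slot, forcing both its periods to be on. We may also *give it weight* $\omega$, so that its off-periods are either none or exactly its first $\omega$ periods. Pass to the following face, in which $a$ ranges over $[0,Q-1]$ and $b$ over $\{0,1\}$.

- Blocks $1,\dots,D-1$ are fixed to be plain, with position $\Lambda-1$ and weights $1,\dots,1,2$.
- In block $f_g$, for $g\in[0,G]$, slot $aR+2(G-g)+b$ has weight $1+b$. The other slots are closed.
- In block $f_g+1$, for $g\in[1,G]$, slot $aR+2(G-g+1)+b$ has weight $2-\psi_g(a,b)$. The other slots are closed.
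- In blocks $f_0+1$ and $e_1,\dots,e_{G+1}$ all slots have weight 2.
- In the remaining blocks all slots have weight 1.

*Making the blocks plain.* Let $N_v$ be the number of off-periods in block $v$. By (1), any $D$ consecutive counts sum to at least $D+1$. We treat $g=0,\dots,G$ in turn. Suppose that $N_{e_g}=2$ and that the $D-2$ blocks before $e_g$ have count 1, as holds for $g=0$. Each item below derives an inequality on the current face and then passes to the face where it is an equation.

1. For $v=e_g+1,\dots,f_g-1$ in turn, the preceding $D-1$ counts sum to $D$. Hence $N_v\ge1$.
2. The blocks $[e_g+1,f_g+1]$ give $N_{f_g}+N_{f_g+1}\ge3$.
3. For $v=f_g+2,\dots,e_{g+1}-1$ in turn, the preceding $D-1$ counts again sum to $D$. Hence $N_v\ge1$.
4. The blocks $[e_g,f_g]$ give $N_{f_g}\ge1$. The blocks $[f_g+1,e_{g+1}]$ give $N_{e_{g+1}}\ge3-N_{f_g+1}=N_{f_g}$. As $N_{e_{g+1}}$ is even, $N_{e_{g+1}}\ge2$.
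5. The number of occupied slots of weight 2 in blocks $f_g$ and $f_g+1$ together is at most 1.

After item 4 we have $1\le N_{f_g}\le2$. So after item 5 the blocks $f_g$ and $f_g+1$ are plain and exactly one of them is heavy. The other blocks are plain because of their counts. Lemma 1 therefore applies on the resulting face.

*Keeping the inputs.* On this face every function of one position $\lambda_v$ is affine, and $\lambda_{v+D}\le\lambda_v$. Hence the equations
$$\lfloor\lambda_{v+D}/R\rfloor=\lfloor\lambda_v/R\rfloor\quad v\in[D,V-D],\qquad\lambda_{f_g+1}=\lambda_{f_{g-1}}\quad g\in[1,G]$$
define a further face. Let $a_j$ be the common value of $\lfloor\lambda_v/R\rfloor$ over the blocks $v\ge D$ of party $j$, and let $b_g=N_{f_g}-1$. Block $f_0+1$ has weight 2, and for $g\ge1$ block $f_g+1$ has weight $2-\psi_g(a_{g\bmod D},b_{g-1})$. The equations of item 2 now give (3).

*Every input occurs.* Given inputs, compute $b_g$ from (3). Give block $v\ge D$ of party $j$ the position $a_jR+\rho_v$. Here $\rho_v=2(G-g)+b_g$ for the last block $f_g\le v$ of that party, and $\rho_v=R-1$ if there is none. None of the chosen slots is closed, and all the equations above hold. The positions of each party are nonincreasing, so the schedule is feasible by Lemma 1. □

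*Proof of the lower bound in Theorem 1* Let $Q=2^\ell$ and $L=D\ell$, so that each party holds $\ell$ bits of a vector $\mathbf a\in\{0,1\}^L$. A monomial in $\mathbf a$ is a product of $D$ binary factors, one for each party. It is computed by $D$ successive applications of (3): the first party sends its factor, and each of the others multiplies the bit received by its own factor.

There are $2^{O(\sqrt\ell\log\ell)}$ monomials in (B). By Proposition 2, $\mathrm{MON}(L)$ is an affine image of a face of some $W(n',m,r)$ with $n'\le2^{\ell+O(\sqrt\ell\log\ell)}$. Given $n$, we can thus choose $\ell=(1-o(1))\log_2n$ with $n'\le n$. Observation 1 and (B) yield $\Phi(n,r)\ge2^{(1-o(1))D\ell}=n^{r-1-o(1)}$. □

### 3.2 A formulation with the matching exponent

We compress $\mathcal D$ by postponing the moves of one pointer and generating them in a small network shared by many states.

**Proposition 3** *For fixed $r\ge2$ and $h=\lceil n/m\rceil$, $\operatorname{xc}(W(n,m,r))=O(h^2m^{r-1}\log m)$.*

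*Proof* The pointers of a state have distinct residues modulo $m$. We view them as tokens on the *columns* $0,\dots,m-1$ of a circle. A step moves a token one column to the left, and a jump does not change its column. The networks below use only pointers in $[1,n+3m]$, so each set of $r$ columns corresponds to $O(h)$ states.

*Fences.* Form a binary tree of open intervals with root $(0,m)$. If $b-a\ge2$, the interval $(a,b)$ has midpoint $c=\lfloor(a+b)/2\rfloor$ and children $(a,c)$ and $(c,b)$. The total length of all tree intervals is $O(m\log m)$.

The *fences* of a state are column 0 and the midpoints of the tree intervals that contain at least two tokens. They cut the circle into *cells*, which are tree intervals containing at most one token. A state is *pinned* if a token stands on a fence, and *free* otherwise. Three facts follow.

(i) In a free state no two tokens occupy adjacent columns. So its jump outputs no product, and the source and sink are pinned.

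(ii) In a free state, moving a token within its cell changes no fence. Moving it onto an end of its cell gives a pinned state.

(iii) There are $O(hm^{r-1}\log m)$ states that are pinned, or are free with a token next to a fence.

For (ii), note that an end of the cell is column 0 or the midpoint of an ancestor containing two tokens, and that the move keeps both tokens in that ancestor. For (iii), a pinned set of columns either contains 0 or is specified by a tree interval, a second column in it, and $r-2$ further columns. By (ii), the other sets in (iii) differ from a pinned set by moving one token one column.

By (ii), the cells stay fixed along a maximal run of free states on a path. Also, the token whose step begins the run lands on the last column of its cell, since otherwise the preceding state would be free.

*The main network.* Its nodes are the pinned states and the triples $(\tau,A,k)$. Here $\tau$ is a free state, $A$ is a token on the last column of its cell, and $k\in[0,h+3]$. There are five kinds of arcs.

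1. The arcs of $\mathcal D$ between pinned states, with their outputs.
2. An arc from $\sigma$ to $(\tau,A,0)$ when a step of $A$ leads from the pinned state $\sigma$ to the free state $\tau$.
3. An arc from $(\tau,A,k)$ to $(\tau',A,k)$, with its usual output, when a move of a token other than $A$ leads from $\tau$ to the free state $\tau'$.
4. An arc from $(\tau,A,k)$ to $(\tau',A,k+1)$, with no output, when a jump of $A$ leads from $\tau$ to $\tau'$.
5. *Closing arcs.* Let $u$ be the pointer of $A$ in $\tau$. Lower it to some $e\le u$ without leaving the cell, obtaining $\tau'$. If a step leads from $\tau'$ to a pinned state $\sigma$, there is an arc from $(\tau,A,k)$ to $\sigma$.

A closing arc *calls for* a walk of $A$ from $s=u-km$ to $e$, made of steps and jumps within its cell. If $A$ is not active in $\tau'$, the walk must end with a jump. Each jump of the walk, made from $t$, outputs $x_t=1$.

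A closing arc is determined by $\sigma$, one of its at most two predecessors $\tau'$, and $A$ and $k$. By (iii), the main network has $O(h^2m^{r-1}\log m)$ arcs.

Take a source–sink path of this network and a walk for each of its calls. Such a walk has exactly $k$ jumps, and cutting it after each jump gives $k+1$ pieces. Substitute the first $k$ pieces for the $k$ arcs of kind 4. Perform the last piece, which is empty unless $A$ is active, just before the closing step. The tokens lie in different cells, so the order of the pointers and the legality of the moves do not depend on where $A$ stands in its cell. We obtain a source–sink path of $\mathcal D$ with the same total output.

Conversely, every source–sink path of $\mathcal D$ arises in this way. In each maximal run of free states, take as the walk the moves of the token whose step began the run. The substitution also shows that the part of the main network reachable from the source is acyclic.

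*The formulation.* For each tree interval $J$ and each pointer $s$ on its last column, build the acyclic digraph of steps and jumps within $J$, with source $s$. Add a copy of every node, entered only by a jump, to serve the walks that must end with one. This digraph has $O(h|J|)$ arcs, so all of them together have $O(h^2m\log m)$ arcs.

Send a unit flow through the main network. In each auxiliary digraph send a flow from $s$, where the demand of a node equals the total flow on the closing arcs that call for a walk to it. Project onto the flow-weighted sum of all outputs.

Every schedule gives a solution of this system. Given any solution, decompose all its flows into paths. Choose a main path at random according to its weight, and for each call choose a walk with the required ends in proportion to its weight. The result is a random feasible schedule whose expected output is the projected point. Hence the formulation is tight. □

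As $h\le2n/m$, the bound in Proposition 3 is $O(n^2m^{r-3}\log m)$. For $r\ge3$ this is $O(n^{r-1}\log n)$. For $r=2$, the smaller of this bound and the bound $O(nm)$ of Proposition 1 is $O(n^{3/2}\sqrt{\log n})$. This completes the proof of Theorem 1.

## 4 An arbitrary number of off-periods per window

All constants in this section are absolute.

**Theorem 2** *For $1\le r\le n/2$ and $d=\min\{r,n/r\}$,*
$$\log\Phi(n,r)=\Theta\big(d\log(2n/d^2)\big).$$
*The maximum of $\Phi(n,r)$ over all $r<n$ is $2^{\Theta(\sqrt n)}$.*

### 4.1 The lower bound

Embedding $\mathrm{COR}(L)$ in a grid by means of crossing gadgets is a known approach, see for instance [1]. Here the grid arises from writing the horizon in rows of length $m$.

**Proposition 4** *Let $N\ge1$, $q\ge2$, $m\ge6Nq^2+r$ and $n=4Nm$. Then $W(n,m,r)$ has a face whose points correspond bijectively to the pairs $\mathbf a,\mathbf b\in[0,q-1]^N$ with*
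$$\sum_ia_i+q\sum_jb_j\le r.\tag{4}$$
*On this face every function of a single pair $(a_i,b_j)$ is affine in $\mathbf y$.*

*Proof* Write the horizon as rows $g\in[0,4N-1]$ of length $m$. Divide each row into cells $1,\dots,6N$ of length $q^2$, followed by a *filler* cell of length at least $r$. The *count* of a cell is its number of off-periods. A cell is *sorted* if its off-periods precede its on-periods.

For $i,j\in[1,N]$, *wire* $A_i$ occupies cell $2N+2i$ of every row, and wire $B_j$ occupies cell $4N+2j-1-g$ of row $g$. In even rows no two wires share a cell. The wires $A_i$ and $B_j$ share a cell in row $2N+2(j-i)-1$. By (1) and Observation 2, the following conditions define a face.

(a) Every row has exactly $r$ off-periods.

(b) Every cell is sorted. A cell without a wire, other than the filler, has count 0.

(c) In even rows, the cell of each $A_i$ has its count in $[0,q-1]$, and the cell of each $B_j$ has its count in $\{0,q,\dots,(q-1)q\}$.

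(d) If no wire crosses a given cell boundary between rows $g$ and $g+1$, the window starting at that boundary in row $g$ has exactly $r$ off-periods.

Given (a), constraint (1) says that each initial part of row $g+1$ has at least as many off-periods as the same part of row $g$. Condition (d) requires equality at the uncrossed boundaries. So each cell keeps its count from one row to the next, except that the two cells between which a wire $B_j$ moves keep only the sum of their counts.

Let $a_i$ and $qb_j$ be the counts of the cells of $A_i$ and $B_j$ in row 0. When $B_j$ enters the cell of $A_i$, condition (b) forces the count $a_i+qb_j$ there. When it leaves, (c) forces this count to split into $a_i$ and $qb_j$ again. By (b), its count is also preserved when it passes through a cell with no other wire. Thus $(\mathbf a,\mathbf b)$ determines the schedule, and (a) implies (4).

Conversely, given $(\mathbf a,\mathbf b)$ satisfying (4), use these counts and let the filler complete each row to $r$. Each row arises from the preceding one by moving off-periods to the left, so (1) holds.

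Finally, in a sorted cell the $k$th period is off exactly when the count is at least $k$. So every function of the count $a_i+qb_j$ is affine in $\mathbf y$. □

*Proof of the lower bound in Theorem 2* If $d<24$, the bound follows from $\Phi(n,r)\ge n+1$. Let $d\ge24$. We apply Proposition 4 and Observation 1, and pass to the face $\mathbf a=\mathbf b$, on which the affine indicators of $a_i\ne b_i$ vanish.

*Case 1: $r\le\sqrt n/8$.* Here $d=r$. Take
$$q=2,\quad k=\lfloor r/3\rfloor,\quad\ell=\lfloor\log_2(\sqrt n/(4r))\rfloor\ge1,\quad N=k2^\ell,\quad m=27N.$$
Then $r\le3N$ and $N\le\sqrt n/12$, so $m\ge24N+r$ and $4Nm\le n$.

Split $[1,N]$ into $k$ groups of size $2^\ell$. Pass to the face on which $a_ia_j=0$ for distinct $i,j$ in the same group, and then to the face on which each group contains exactly one index with $a_i=1$. All these choices satisfy (4).

The choice in a group is described by $\ell$ bits that are linear in $\mathbf a$. Products of two such bits are therefore affine on the face, which maps onto $\mathrm{COR}(k\ell)$. As $k\ell=\Omega(r\log(2n/r^2))$, (A) gives the bound.

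*Case 2: $r>\sqrt n/8$.* Take
$$m=2r,\quad N=\lfloor d/24\rfloor,\quad\ell=1+\lfloor\log_4(r/d)\rfloor,\quad q=2^\ell.$$
Then $6Nq^2\le r$ and $4Nm\le n$, and (4) always holds. The pairwise products of the binary digits of $a_1,\dots,a_N$ map the face onto $\mathrm{COR}(N\ell)$. Since $n/r\le64d$, we have $2n/d^2\le128r/d$. So $N\ell=\Omega(d\log(2n/d^2))$, and (A) again gives the bound. □

**Corollary 1** *Minimizing $\sum_tc_ty_t+C\sum_tz_t$ over $W(n,m,r)$ is strongly NP-hard when $m$, $r$, $\mathbf c\in\mathbb Z^n$ and the start-up cost $C\ge0$ form the input.*

*Proof* Let $F$ be the face of Proposition 4 with $q=2$, $r=3N$ and $m=27N+1$. All pairs $\mathbf a,\mathbf b\in\{0,1\}^N$ occur in $F$, and the last period of every cell is on. Let $F'\supseteq F$ be defined by (a), (d), and by fixing to on these last periods and all periods that the count restrictions in (b) and (c) fix to on. Then $F'$ is the zero set of a nonnegative affine function of $\mathbf y$.

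On $F'$, apart from the forced start-up in period 1, a cell contains as many start-ups as off-intervals. If the cell begins in period $t$, this number is at least $x_t$, with equality exactly when the cell is sorted. For the cell of $B_j$ in an even row we use instead the lower bound $(x_t+x_{t+1})/2$, which is attained exactly when $x_t=x_{t+1}$. Summing over the cells, $F$ is the zero set in $F'$ of a nonnegative function of the form $2\sum_tz_t$ plus an affine function of $\mathbf y$.

Given a graph with edge set $E$ on $[1,N]$, the function
$$(|E|+1)\sum_i|a_i-b_i|-\sum_{ij\in E}|a_i-b_j|$$
is affine in $\mathbf y$ on $F$. Its minimum is minus the size of a maximum cut. All three functions have polynomially bounded integer coefficients, so polynomially bounded weights combine them lexicographically into one objective of the required form. □

### 4.2 The upper bound

Sweeping the $h=\lceil n/m\rceil$ rows column by column requires storing $h$ slacks of (1). Together with Proposition 1, this gives only $2^{O(\sqrt{n\log n})}$. To remove the logarithm, we let the order of the sweep depend on the schedule, so that at most one large slack is stored at a time. The order is related to the staircase orderings of rectangles of Guibas and Yao [5].

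Let each index in $[1,hK]$ be labelled *critical* or *loose*. A *row bar* is a maximal interval of loose indices. A *column bar* is a maximal progression $i,i+K,i+2K,\dots$ of critical indices. The bars partition $[1,hK]$.

**Lemma 2** *The indices can be listed bar by bar, increasingly within each bar, so that every initial part $S$ of the list is a union of at most $h$ intervals and satisfies*
$$i\in S,\ i>K\ \Longrightarrow\ i-K\in S.\tag{5}$$

*Proof* Let $l_1=1$, and let $l_{j+1}$ be the least critical index that is at least $l_j+K$, as long as one exists. These indices cut $[1,hK]$ into at most $h$ *segments*, where segment $j$ begins at $l_j$. A row bar lies within one segment. A critical index in segment $j$ is less than $l_j+K$, so successive members of a column bar lie in successive segments.

Call $S$ *admissible* if it satisfies (5) and meets each segment in an initial part. Let $S\ne[1,hK]$ be an admissible union of bars. It suffices to find a further bar whose addition keeps $S$ admissible, because adding its members in increasing order then does so too.

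For a segment $j$ not contained in $S$, let $p_j$ be its first index outside $S$, and let $R_j$ be the bar containing $p_j$. Call $j$ *ready* if $p_j=\min R_j$ and $S\cup R_j$ satisfies (5). The first segment not contained in $S$ is ready. Let $j$ be the last ready segment.

If $R_j$ is a row bar, it can be added. A column bar $R_j$ can be added if each of its members $p_j+gK$ equals $p_{j+g}$. Otherwise take the least $g\ge1$ for which $p_{j+g}<p_j+gK$. Every $i\in[p_{j+g},p_j+gK-1]$ satisfies
$$l_{j+g-1}\le i-K<p_{j+g-1},$$
and hence $i-K\in S$. If $R_{j+g}$ is a column bar, it therefore starts at $p_{j+g}$, and $j+g$ is ready. If it is a row bar, it starts at $p_{j+g}$ and ends before the critical index $p_j+gK$, so again $j+g$ is ready. This contradicts the choice of $j$. □

**Proposition 5** *With $h=\lceil n/m\rceil$ and $q=\lceil m/h\rceil$, $\operatorname{xc}(W(n,m,r))\le n^{O(1)}(2q)^{O(h)}$.*

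*Proof* By Observation 1 we may assume that $n=hm$. Cut $[1,m]$ into $K\le h$ intervals of length at most $q$, and repeat this pattern with period $m$. This gives blocks $B_1,\dots,B_{hK}$. With $y_t=0$ for $t\le0$, a schedule is feasible exactly when all slacks
$$s(t)=m-r-y([t-m+1,t])\qquad t\in[1,n]$$
are nonnegative.

*A system of local constraints.* For each block introduce integers $s_i\in[0,m]$ and $\sigma_i,e_i\in[0,q]$. For each period introduce integers $a_t\in[0,q]$, $b_t\in[0,2q]$ and $c_t\in\{0,1\}$. Put $s_0=m-r$, $\sigma_i=0$ for $i\le0$, and $c_t=0$ for $t\notin[m+1,n]$. There is one constraint for each block and one for each period:
$$\begin{aligned}
G_i:\quad&s_i=s_{i-1}-\sigma_i+\sigma_{i-K},\qquad e_i=\min\{s_{i-1},q\};\\
F_t:\quad&a_t=a_{t-1}+y_t,\quad b_t=b_{t-1}-y_t+c_t,\quad c_{t+m}\le y_t,\quad z_t=y_t(1-y_{t-1}).
\end{aligned}$$
In the first period of $B_i$, the terms $a_{t-1}$ and $b_{t-1}$ are replaced by $0$ and $e_i$. In its last period, $F_t$ also requires $a_t=\sigma_i$.

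In any solution, $\sigma_i=y(B_i)$, the value $s_i$ is the slack at the end of $B_i$, and $0\le b_t\le s(t)$. So the schedule is feasible.

Conversely, given a feasible schedule, call $i$ critical if $s_{i-1}<q$ and loose otherwise. Take $c_t=y_{t-m}$ in critical blocks, where then $b_t=s(t)<2q$. Take $c_t=0$ in loose blocks, where then $b_t=q-a_t\ge0$. This gives a solution, which we call *canonical*.

*The order of the constraints.* Link each critical $i>K$ to $i-K$, and call the resulting components *chains*. A chain is either a single loose index, or a column bar together with the loose index $K$ before its first member, if there is one.

Treat the constraints $G_i$ in the order of Lemma 2. If $i$ is the last member of its chain, then immediately after $G_i$ treat the constraints $F_t$ of all blocks of that chain. Take the first periods of these blocks in increasing order, then their second periods, and so on.

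A *front* consists of the set of constraints treated so far, together with the values of the *shared* variables, namely those that occur in both treated and untreated constraints. Let $\mathcal F$ be the set of fronts arising from all canonical solutions.

*The network.* Take $\mathcal F$ as the node set. Join two fronts whose constraint sets differ by one constraint, with one arc for each satisfying assignment of that constraint such that the assignment and the two fronts agree on common variables. An arc for $F_t$ outputs $(y_t,z_t)$.

A variable stays in the front between its first and last occurrence. Hence every path from the empty front to the complete one defines a solution. Every canonical solution gives such a path. Each constraint has $O(1)$ variables with $O(n)$ values, so there are $n^{O(1)}|\mathcal F|$ arcs.

*Counting the fronts.* Let $S$ be the set of indices $i$ for which $G_i$ has been treated. By (5), $S$ is determined by the numbers $\nu_1,\dots,\nu_K$ of its members in the residue classes $1,\dots,K$ modulo $K$. Since $S$ consists of at most $h$ intervals, $\sum_{\kappa<K}|\nu_{\kappa+1}-\nu_\kappa|\le2h$. The number of possible sets $S$ is therefore at most $(h+1)2^K\binom{2h+K}{K}=2^{O(h)}$.

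Let $E$ consist of the chain of the most recently treated $G_i$ and all $i\in S$ with $i+K\notin S$. Then $|E|\le h+K$. All periods in blocks of $S\setminus E$ have been treated, and none in blocks outside $S$. So the treated constraints are determined by $S$, the current chain, the progress within that chain, and one bit for each other member of $E$. This gives $n^{O(1)}2^{O(h)}$ possibilities. The shared variables are as follows.

- The variables $\sigma_i$ and $e_i$ are shared only for $i\in E$.
- The treated periods form $O(h)$ intervals, so $O(h)$ of the variables $y_t,a_t,b_t$ are shared.
- If $c_t=1$, then $F_{t-m}$ and $F_t$ are consecutive in the order. So at most one shared $c_t$ is nonzero.
- The variable $s_i$ is shared only if exactly one of $i,i+1$ lies in $S$, which happens at most $2h$ times. If $i$ or $i+1$ is critical, then $s_i<2q$. Otherwise both lie in the row bar currently being listed, and this happens for at most one $i$.

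Thus, apart from $n^{O(1)}$ choices, the shared values are $O(h)$ integers in $[0,2q]$. Hence $|\mathcal F|\le n^{O(1)}(2q)^{O(h)}$. □

*Proof of the upper bound in Theorem 2* The function $f(u)=u\ln(8n/u^2)$ is increasing for $1\le u\le\sqrt n$. Hence $\ln n\le f(d)\le3d\ln(2n/d^2)$, and it suffices to show that $\ln\operatorname{xc}(W(n,m,r))=O(f(d))$. The case $r=1$ is in [14], so let $r\ge2$.

If $n/m>r$, then $r<m<n/r$ and $d=r$. Proposition 1 gives size $O(n)(\mathrm em/r)^r\le O(n)(\mathrm en/r^2)^r$.

Otherwise $u=n/m$ satisfies $1\le u\le d$. In Proposition 5 we have $h\le2u$ and $q\le2n/u^2$, so the logarithm of the size is $O(\ln n+f(u))=O(f(d))$.

This argument applies to every $r<n$, and $f(d)\le f(\sqrt n)=O(\sqrt n)$. The lower bound with $r=\lfloor\sqrt n\rfloor$ then gives the last statement of the theorem. □

## 5 Extensions

Minimum up or down times can take over the role of the start-up variables. Let $\alpha$ and $\gamma$ be constant minimum up and down times with $c=\max\{\alpha,\gamma\}\ge3$. In Proposition 4 take $q=2$ and $r=3N$, shorten the cells to three periods, and split the filler into $N$ such cells. Put $c$ fixed off-periods before and $c$ fixed on-periods after every cell, increasing $m$ and $r$ accordingly.

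An unsorted cell now creates both an on-interval and an off-interval of length at most 2. So the minimum times hold exactly when all cells are sorted, and the remaining conditions define faces in the $\mathbf y$-space. We obtain $\mathrm{COR}(N)$ with $n=O(N^2)$. Thus, in the worst case, these minimum times together with one window bound require $2^{\Omega(\sqrt n)}$ inequalities, even when only the state variables are to be described. Each of the two constraint families alone has a tight formulation of linear size.

Among fixed values of $r$, only $r=2$ has an undetermined exponent. We have $n+1\le\Phi(n,2)=O(n^{3/2}\sqrt{\log n})$, and the relay of Sect. 3.1 does not apply because it would have only one party. Whether the linear bound of [14] holds for two off-periods per window is an open problem.
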